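# Blur, Resample, Move: A Short Proof of Two-System Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-system samplers of Chok, Lee, Paulin, and Vasil (2025), each half of an ensemble of $2N$ particles supplies the preconditioner for the other half. Their main theoretical result is that the product target $\rho^{\otimes 2N}$ is invariant for every finite $N$, in both discrete and continuous time. We give a short, self-contained proof. The one difficult step is to pass from an identity for the generator to stationarity of the diffusion, and the original proof quotes this step from the literature. We prove it by adding a small random offset to the state and resampling that offset on a time grid. The argument uses only basic Itô calculus and Grönwall's inequality. It needs no martingale problem, compactness in path space, regularity theory, or ellipticity, so it also covers the finite underdamped ensemble.

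**Keywords:** Ensemble Chain Samplers, Invariant Measures, Langevin Dynamics, Synchronous Coupling

## 1 Introduction

Ensemble samplers learn the geometry of a target density $\rho$ from their own particles. This can bias the output, since a particle that helps to choose its own preconditioner generally alters its own equilibrium. Chok et al. (2025) avoid the bias by dividing the ensemble in two and preconditioning each half with the other. They show that $\rho^{\otimes 2N}$ is then invariant, both for the Langevin particle system (their Lemma 2) and for Metropolis-adjusted updates (the theorem and corollary of their Appendix A.4). This is the guarantee announced in their abstract, and we restate it as Theorem 1. Their separate results on the limit $N\to\infty$ are neither used nor revisited here.

The discrete-time statement is elementary. The continuous-time statement has two parts: (i) the generator $\mathcal L$ satisfies $\int\mathcal Lg\,d\rho^{\otimes 2N}=0$ for smooth, compactly supported $g$; and (ii) this identity implies stationarity. Part (i) is an integration by parts, and the difficulty lies in (ii). One would like to apply (i) to $g=P_tf$, where $P_t$ is the transition semigroup. But $P_tf$ is not compactly supported, and its differentiability is a separate problem when the coefficients are only locally Lipschitz.

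Our proof never differentiates $P_tf$. Identity (i) says that smooth averages change by $o(h)$ in time $h$. If we *blur* the state by an offset of size $\varepsilon$, this becomes a local $o(h)$ bound in total variation, and such bounds add along a Markov chain. We obtain a Markov chain by *resampling* the offset from its conditional law before each *move*. Resampling does not displace the blurred state. It only changes the point at which the coefficients are evaluated, and that point is always within $\varepsilon$ of the blurred state. The chain therefore stays close to the true diffusion, however many steps it takes.

This note contributes the following:

- A **direct proof of step (ii)** for any SDE with locally Lipschitz coefficients of linear growth (Lemma 2). The implication is classical. The simplification lies in its proof, which to our knowledge is new.
- A **complete proof of two-system invariance**, without the original assumption that the preconditioner is uniformly positive definite. In discrete time we merge the two original computations into one short classical argument, and claim no new idea.
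- **Well-posedness and invariance for the finite underdamped ensemble**, which are among the questions that Chok et al. leave open because the noise is degenerate.

**Paper overview.** Section 2 discusses earlier proofs, and Section 3 defines the samplers and states the theorem. Section 4 proves the general lemma, which Section 5 applies to the samplers. Appendix A checks the kinetic Metropolis kernel used by Chok et al.

*Notation*: We write $S^d_{++}$ for the symmetric positive-definite $d\times d$ matrices. The space $\mathcal P_2(\mathbb R^d)$ of probability measures with finite second moment carries the Wasserstein distance $\mathcal W_2$. The empirical measure of $\mathbf x=(x^1,\dots,x^N)$ is $\delta_{\mathbf x}=N^{-1}\sum_j\delta_{x^j}$. Norms are Euclidean or Frobenius, and $\mathbb E[F;A]$ means $\mathbb E[F\mathbf 1_A]$.

## 2 Related Work

**Ensemble-Chain Samplers.** Goodman and Weare (2010) justify their ensemble moves by conditioning on the particles that stay fixed. Foreman-Mackey et al. (2013) use the same principle to update two halves of an ensemble alternately. Our discrete-time proof combines this conditioning with the usual symmetry of accepted Metropolis moves (Tierney, 1998).

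**Interacting Langevin Samplers.** Leimkuhler et al. (2018) and Nüsken and Reich (2019) observe that no correction drift is needed when a particle is excluded from its own preconditioner. Nüsken and Reich, and later Garbuno-Inigo et al. (2020), verify invariance at the level of the Fokker–Planck equation, which is step (i). Chok et al. carry out step (i) for two subsystems and refer to Nüsken and Reich (2019) and Pavliotis (2014) for step (ii). Their printed proof is brief for that reason, and our comparison is with proofs that include this step.

**From Generators to Invariant Measures.** Step (ii) follows from the theorem of Echeverría (1982). Its standard proof (Ethier and Kurtz, 1986, Theorem 4.9.17) builds stationary Markov chains using the Hahn–Banach and Riesz theorems, and then extracts a limit in path space. Uniqueness for the martingale problem identifies that limit with the solution of the SDE.

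A second route is the superposition principle (Figalli, 2008; Trevisan, 2016; Bogachev et al., 2021). It rests on the smooth-coefficient theory and on tightness, and again needs uniqueness in law. For globally Lipschitz coefficients, one can instead construct a core for the generator (Da Prato and Röckner, 2010). Our proof replaces this machinery with one explicit chain, coupled to the given solution.

**Sources of the Method.** Approximation by Markov chains is already present in the proof of Echeverría's theorem, and mollification of the marginals is central to the superposition principle. Evaluating coefficients at slightly displaced points is the "shaking" of Krylov (2000). Buckdahn et al. (2011) use shaking, through viscosity solutions, to study measures satisfying generator identities, and our argument can be viewed as a pathwise counterpart. Redrawing hidden variables from their conditional law on a time grid appears in the mimicking construction of Brunick and Shreve (2013).

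## 3 Background

### 3.1 Discrete-Time Samplers

Consider $M$ particles in $\mathbb R^d$. Freeze a subset $S\subset\{1,\dots,M\}$, and partition the remaining indices into blocks $I$. Write $\rho_I(x_I)=\prod_{i\in I}\rho(x_i)$. Independently of the other blocks, block $I$ proposes $y_I$ from a jointly measurable density $q_I(y_I\mid x_I;x_S)$ and accepts it with probability

$$
\min\left\{1,\ \frac{\rho_I(y_I)\,q_I(x_I\mid y_I;x_S)}{\rho_I(x_I)\,q_I(y_I\mid x_I;x_S)}\right\}.\tag{1}
$$

Any convention may be used when the denominator vanishes. A single block gives the block update of Chok et al., and singleton blocks give their parallel update. A *two-system sweep* takes $M=2N$ and freezes each half in turn.

### 3.2 Continuous-Time Samplers

Given a preconditioner $C:\mathcal P_2(\mathbb R^d)\to S^d_{++}$, the two-system Langevin dynamics are

$$
\begin{aligned}
dX^j_t&=C(\delta_{\mathbf Y_t})\nabla\log\rho(X^j_t)\,dt+\sqrt{2C(\delta_{\mathbf Y_t})}\,dW^{X,j}_t,\\
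dY^j_t&=C(\delta_{\mathbf X_t})\nabla\log\rho(Y^j_t)\,dt+\sqrt{2C(\delta_{\mathbf X_t})}\,dW^{Y,j}_t,
\end{aligned}\tag{2}
$$

for $j=1,\dots,N$, with independent Brownian motions. This is an instance of the general equation

$$
dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dW_t,\qquad Z_t\in\mathbb R^m,\tag{3}
$$

whose generator is $\mathcal Lg=b\cdot\nabla g+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2g)$.

Besides Itô's formula and isometry, we quote only the basic existence theorem (Rogers and Williams, 2000, Section V.12). If $b$ and $\sigma$ are locally Lipschitz with at most linear growth, then (3) has a unique global strong solution for every initial value independent of $W$. This solution has continuous paths and is a measurable function of $(Z_0,W)$.

### 3.3 The Invariance Theorem

**Assumption 1.** The map $C$ is bounded and $\mathcal W_2$-Lipschitz. The density $\rho$ is positive and $C^1$, and $\nabla\log\rho$ is locally Lipschitz with at most linear growth.

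**Theorem 1 (Finite-ensemble invariance; Chok et al., 2025).** *Let $\rho$ be a probability density on $\mathbb R^d$, and let $N\ge1$.*

*(a) Under Assumption 1, the system (2) has a unique strong solution, and $\rho^{\otimes 2N}$ is stationary for it.*

*(b) With no further assumption on $\rho$, the update (1) is reversible with respect to $\rho^{\otimes M}$. In particular, a two-system sweep preserves $\rho^{\otimes 2N}$.*

## 4 A Resampling Approach for Diffusions

**Lemma 2.** *Let $b$ and $\sigma$ be locally Lipschitz with at most linear growth. Let $\pi$ be a probability measure such that $\int\mathcal Lg\,d\pi=0$ for all $g\in C_c^\infty(\mathbb R^m)$. If $Z$ solves (3) and $Z_0\sim\pi$, then $Z_t\sim\pi$ for all $t\ge0$.*

**Proof.** Fix $t,R>0$, $\varepsilon\in(0,1)$, and a $1$-Lipschitz function $f:\mathbb R^m\to[0,1]$. Put $B=\{|y|\le R+1\}$ and $h=t/n$. Let $\xi$ be independent of $(Z_0,W)$, with a smooth density $\varphi$ supported in $\{|e|\le\varepsilon\}$. The blurred state $Z_s+\xi$ has density

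$$
p_s(y)=\mathbb E\,\varphi_y(Z_s),\qquad\text{where }\varphi_y(z)=\varphi(y-z).
$$

*Step 1: The blurred law changes by $o(h)$.* By Itô's formula,

$$
\frac{p_h(y)-p_0(y)}{h}=\frac1h\int_0^h\mathbb E\,\mathcal L\varphi_y(Z_s)\,ds.
$$

The function $(y,z)\mapsto\mathcal L\varphi_y(z)$ is continuous with compact support in $B\times\mathbb R^m$. So for $y\in B$ the right side is uniformly bounded, and it tends to $\int\mathcal L\varphi_y\,d\pi=0$ as $h\to0$. Bounded convergence gives

$$
r(h):=\int_B|p_h-p_0|\,dy=o(h).\tag{4}
$$

*Step 2: Resampling makes these errors add.* Define a Markov kernel $Q$ as follows. From $y$, draw $z$ from

$$
\frac{\varphi(y-z)\,\pi(dz)}{p_0(y)},
$$

which is the conditional law of $Z_0$ given $Z_0+\xi=y$. (Take $z=y$ if $p_0(y)=0$.) Run (3) from $z$ for time $h$, and add the offset $e=y-z$ to the result. Note that $|e|\le\varepsilon$.

If $y\sim p_0$, then $(z,e)$ has the law of $(Z_0,\xi)$, so the output has density $p_h$. Set $u_0=f$ and $u_{k+1}=Q(\mathbf 1_Bu_k)$. These functions take values in $[0,1]$, and hence

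$$
\int u_{k+1}\,p_0=\int_Bu_k\,p_h\le\int u_k\,p_0+r(h).
$$

Let $\widetilde Z_0,\widetilde Z_h,\dots,\widetilde Z_{nh}$ be a $Q$-chain started at $Z_0+\xi$. Summing over $k$ and using $\int fp_0\le\int f\,d\pi+\varepsilon$, we get

$$
\mathbb E\big[f(\widetilde Z_t);\ \widetilde Z_h,\dots,\widetilde Z_{nh}\in B\big]=\int u_n\,p_0\le\int f\,d\pi+\varepsilon+n\,r(h).\tag{5}
$$

*Step 3: The chain follows the diffusion.* Realize the move from time $kh$ to $(k+1)h$ with fresh randomness for the draw of $z$, and with the same Brownian increments that drive $Z$. Adding the offset throughout each move gives a continuous adapted process satisfying

$$
d\widetilde Z_s=b(\widetilde Z_s-e_s)\,ds+\sigma(\widetilde Z_s-e_s)\,dW_s,\qquad|e_s|\le\varepsilon,
$$

where $e_s$ is the current offset.

Let $\tau$ be the first time that $|Z_s|\ge R$ or $|\widetilde Z_s-Z_s|\ge1$. Put $D_s=\widetilde Z_{s\wedge\tau}-Z_{s\wedge\tau}$, so that $D_0=\xi$ and $|D_s|\le1$. Before time $\tau$, all coefficients are evaluated in $\{|z|\le R+2\}$, where $b$ and $\sigma$ have a common Lipschitz constant $\ell$. For $s\le t$, Cauchy–Schwarz and Itô's isometry give

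$$
\mathbb E|D_s|^2\le3\varepsilon^2+6(t+1)\ell^2\int_0^s\big(\mathbb E|D_v|^2+\varepsilon^2\big)\,dv.
$$

By Grönwall's inequality, $\mathbb E|D_t|\le c\,\varepsilon$, where $c$ depends only on $t$ and $\ell$.

Now consider the event $A_R=\{\sup_{s\le t}|Z_s|<R\}$. On this event, if $\tau\le t$, then $f(Z_t)\le1=|D_t|$. If instead $\tau>t$, then $\widetilde Z$ stays in $B$ and $f(Z_t)\le f(\widetilde Z_t)+|D_t|$. Therefore (5) yields

$$
\mathbb E[f(Z_t);A_R]\le\int f\,d\pi+n\,r(t/n)+(1+c)\,\varepsilon.
$$

Let $n\to\infty$ using (4), then $\varepsilon\to0$, then $R\to\infty$. This gives $\mathbb Ef(Z_t)\le\int f\,d\pi$, and the same bound for $1-f$ gives equality. Bounded Lipschitz functions determine a law, so $Z_t\sim\pi$. ∎

## 5 Invariance for Two-System Samplers

### 5.1 Two-System Continuous-Time Samplers

Label all the particle positions $x^1,\dots,x^{2N}$, and let $C_i$ be the preconditioner applied to particle $i$. It is computed from the opposite subsystem, so it does not depend on $x^i$.

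**Proof of Theorem 1(a).** Matching particles by index gives $\mathcal W_2(\delta_{\mathbf x},\delta_{\mathbf x'})\le N^{-1/2}|\mathbf x-\mathbf x'|$, so each $C_i$ is a bounded Lipschitz function of the state. The square root is smooth on $S^d_{++}$. The coefficients of (2) are therefore locally Lipschitz with at most linear growth, and a unique strong solution exists.

Let $\pi=\rho^{\otimes 2N}$ and $g\in C_c^\infty$. Since $C_i$ is constant in $x^i$,

$$
\pi\,\mathcal Lg=\sum_{i=1}^{2N}\nabla_{x^i}\cdot\big(\pi\,C_i\nabla_{x^i}g\big).
$$

The $i$th term integrates to zero in $x^i$, and Lemma 2 applies. ∎

Lemma 2 allows $\sigma$ to be degenerate, so the same proof handles the finite-particle version of the kinetic equation (16) of Chok et al.

**Corollary 3 (Underdamped ensemble).** *Under Assumption 1, and for $\alpha,\gamma>0$, the system*

$$
dX^i_t=C_i^{1/2}V^i_t\,dt,\qquad dV^i_t=\big(\gamma\,C_i^{1/2}\nabla\log\rho(X^i_t)-\alpha V^i_t\big)\,dt+\sqrt{2\alpha\gamma}\,dW^i_t,
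$$

*with $i=1,\dots,2N$, has a unique strong solution. The density $\pi=(\rho\otimes\mathcal N(0,\gamma I_d))^{\otimes 2N}$ is stationary for it.*

**Proof.** The coefficients are again locally Lipschitz with at most linear growth. Using $\nabla_{x^i}\pi=\pi\nabla\log\rho(x^i)$ and $\gamma\nabla_{v^i}\pi=-\pi v^i$, we find

$$
\pi\,\mathcal Lg=\sum_i\nabla_{x^i}\cdot\big(\pi g\,C_i^{1/2}v^i\big)+\gamma\sum_i\nabla_{v^i}\cdot\big(\pi g\,C_i^{1/2}\nabla\log\rho(x^i)+\alpha\pi\nabla_{v^i}g\big).
$$

The terms without a derivative of $g$ cancel because $C_i^{1/2}$ is symmetric. Each divergence integrates to zero, and Lemma 2 applies. ∎

### 5.2 Two-System Discrete-Time Samplers

**Proof of Theorem 1(b).** Let $X\sim\rho^{\otimes M}$, and let $X'$ be the updated state. Condition on $X_S=X'_S$. The pairs $(X_I,X'_I)$ are then independent, with $X_I\sim\rho_I$. Each pair has a symmetric law, because rejected moves lie on the diagonal and accepted moves have density

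$$
\min\big\{\rho_I(x)\,q_I(y\mid x;X_S),\ \rho_I(y)\,q_I(x\mid y;X_S)\big\}.
$$

Products and mixtures of symmetric laws are symmetric. Hence $(X,X')$ has the law of $(X',X)$, which is reversibility. A sweep composes two such updates, and each preserves $\rho^{\otimes 2N}$. ∎

**Remark 4.** Part (b) covers Coupled MALA, as well as adaptive MALA once its preconditioner is fixed. The MAKLA-BCSS-2 kernel flips the momentum on rejection, so it is not literally of the form (1). Appendix A gives the additional check.

## 6 Conclusion

Two-system invariance holds because no particle enters its own preconditioner. In discrete time, conditioning turns this fact directly into detailed balance. In continuous time it gives a generator identity, and a resampled offset turns that identity into stationarity with one Grönwall estimate. The argument requires no moments of the target and no nondegeneracy of the noise, so it treats overdamped and underdamped ensembles alike.

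## Appendix A. Detailed Proof for the Kinetic Metropolis Kernel

This appendix is not needed for Theorem 1. It uses the standard involution argument (Tierney, 1998; Andrieu et al., 2020).

Fix $C\in S^d_{++}$ and $\eta\in(0,1)$, and suppose that $U=-\log\rho$ is $C^1$. Let $G$ be a palindromic composition of shears of the forms $x\mapsto x+aC^{1/2}v$ and $v\mapsto v-aC^{1/2}\nabla U(x)$. The BCSS-2 integrator is one such composition. Let $O$ be the refresh $v\mapsto\sqrt{1-\eta}\,v+\sqrt\eta\,\xi$, with a fresh standard Gaussian $\xi$.

The kernel in Algorithm 2 of Chok et al. applies $OGO$ a total of $L$ times. It accepts with probability $\min\{1,e^{-\Delta}\}$, where $\Delta$ is the total change in $U(x)+|v|^2/2$ over the $G$ steps. On rejection it returns $(x,-v)$.

**Proposition 5.** *This kernel preserves $\nu=\rho\otimes\mathcal N(0,I_d)$, and its two-system version preserves $\nu^{\otimes 2N}$.*

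**Proof.** Let $(x,v)\sim\nu$, and adjoin the noises to form $w=(x,v,\xi_1,\dots,\xi_{2L})$. This vector has density $p\propto e^{-H}$, where $H=U(x)+\frac12|v|^2+\frac12\sum_j|\xi_j|^2$. Extend the $j$th refresh to the orthogonal involution

$$
O_j:(v,\xi_j)\mapsto\big(\sqrt{1-\eta}\,v+\sqrt\eta\,\xi_j,\ \sqrt\eta\,v-\sqrt{1-\eta}\,\xi_j\big),
$$

which preserves $H$. The proposal map $\Phi=(O_{2L}GO_{2L-1})\cdots(O_2GO_1)$ then preserves volume, and $\Delta=H(\Phi w)-H(w)$.

Let $Jw=(x,-v,-\xi_{2L},\dots,-\xi_1)$, an involution that preserves volume and $H$. Conjugation by $J$ inverts each shear, so $JGJ=G^{-1}$. Also $JO_jJ=O_{2L+1-j}$. Thus $J\Phi J=\Phi^{-1}$, and $\Psi=J\Phi$ is a volume-preserving involution.

Moving from $w$ to $\Psi w$ with probability $\min\{1,e^{-\Delta}\}$ preserves $p$, because the accepted mass has the $\Psi$-invariant density $\min\{p,p\circ\Psi\}$. Applying $J$ afterwards also preserves $p$. The result is $\Phi w$ on acceptance and $Jw$ on rejection, whose $(x,v)$ components are the output of the kernel. Hence $\nu$ is preserved.

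For the two-system version, start from $\nu^{\otimes 2N}$ and condition on the frozen half. Then $C$ is fixed, and the moving particles remain independent with law $\nu$. ∎
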